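# Sharp Sampling Exponents for Fiber-Sampled Low-Rank Tensor Factorization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic algorithms for the canonical polyadic decomposition (CPD), such as `BrasCPD` and `AdaCPD`, see a tensor only through uniformly drawn fibers. This work determines how good a fit such data can support. We consider $I\times\cdots\times I$ tensors of fixed order $N\ge3$ with arbitrary entries in $[-1,1]$, a fixed target rank, and a budget of $q$ fibers per mode, where $q$ is large but at most a small fraction of all fibers. Accuracy is the worst-case expected gap between the mean squared fitting error and its infimum. Up to logarithmic factors, the best gap under uniform sampling is $(q+q^2/I^{N-2})^{-1/2}$. When fibers may be chosen arbitrarily, even adaptively, it is $q^{-N/(2N-2)}$, and a nonadaptive design of crossing fibers attains it. For third-order tensors, guaranteeing a gap of $\varepsilon$ at every size thus takes about $\varepsilon^{-2}$ uniform fibers or $\varepsilon^{-4/3}$ designed fibers, whereas $\varepsilon^{-1}$ suffice for matrices. The lower bounds allow unlimited computation. The matching estimators use exhaustive search.

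**Index Terms:** Canonical polyadic decomposition, fiber sampling, stochastic gradient, minimax lower bounds

## I. Introduction

The *canonical polyadic decomposition* (CPD) approximates a tensor by a sum of $F$ rank-one terms. For a large dense tensor, even one pass over the data is expensive. A popular remedy is to work with sampled *fibers*, i.e., vectors obtained by fixing all indices but one. `CPRAND` [2] solves least squares subproblems on uniformly sampled fibers. `BrasCPD` and `AdaCPD`, due to Fu, Ibrahim, Wai, Gao and Huang [1], draw a random mode and a few uniform fibers, and then take a stochastic proximal gradient step. Nonuniform variants have followed [3].

The theory in [1] gives subsequential convergence to stationarity, while its experiments emphasize accuracy per amount of data read. One would like to strengthen the theory to a rate for the fitting error. It is therefore natural to ask what rate the sampler of [1] permits, and whether another way of choosing fibers permits more.

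For matrices, $\mathcal O(F/\varepsilon)$ rows and columns give additive error $\varepsilon$. Sampled rows span a good approximation [4], and its coefficients can be fitted from sampled columns [5]. Indyk *et al.* [6] combine these steps and prove a matching lower bound for distance matrices. For tensors, approximations spanned by fibers were studied in [7]. The closest result is that of Song, Woodruff and Zhong [8], who show that order $F/\varepsilon$ fibers per mode are sufficient and necessary to *span* a near-optimal approximation of a third-order tensor. Their construction has access to the whole tensor. Adaptive completion methods [9], [10] read little data, but rely on a low-rank model and incoherence.

These results might suggest that reading $\mathcal O(F/\varepsilon)$ fibers is also enough. We show that this fails at every order $N\ge3$.

**Contributions.** The statements below concern cubical tensors with entries in $[-1,1]$ and large budgets $q$. The lower bounds require $q$ to be at most a small fraction of $I^{N-1}$.

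- **A Limit for Uniform Fiber Sampling.** Every algorithm that uses the sampler of [1] has worst-case excess cost at least of order $F/\sqrt{Fq+q^2/I^{N-2}}$. For $q\le I^{N-2}$, no stepsize rule, momentum scheme or reuse of past samples improves on $q^{-1/2}$.

- **A Limit for All Fiber Sampling.** With adaptively chosen fibers, the worst-case excess cost is still at least of order $Fq^{-N/(2N-2)}$.

- **Matching Estimators.** For unconstrained CPD, both limits are attained within a factor $\mathcal O(\sqrt F\log^3q)$. The estimators exploit the entries at which fibers of different modes cross. They are not polynomial-time, and serve to show that the exponents are exact. Global CPD is NP-hard even with all the data [12].

**Notation.** We write $[I]=\{1,\dots,I\}$, and $\mu$ is the uniform distribution on $[I]$. The integral of $a$ against a measure $\lambda$ is $\lambda(a)$. The symbols $\circ$ and $\circledast$ denote the outer and entrywise products. Inner products $\langle\cdot,\cdot\rangle$ and norms $\|\cdot\|$ of vectors and tensors are *averages* over entries, e.g., $\langle a,b\rangle=\mu(a\circledast b)$. The usual Frobenius and nuclear norms are $\|\cdot\|_{\rm fro}$ and $\|\cdot\|_*$, and
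$$\|Z\|_\sigma=\max_{\|a_n\|\le1}\langle Z,a_1\circ\cdots\circ a_N\rangle .$$
We put $x_+=\max\{x,0\}$ and $L=\log q$. The positive constants $c,C$ depend only on $N$ and may change from line to line.

## II. Background

### A. Tensors and CPD

For a data tensor $X$ indexed by $[I]^N$, let
$$f(T)=\|X-T\|^2,\qquad f^\star=\inf_{{\rm rank}(T)\le F}f(T).$$
This is the normalized cost reported in [1]. We call $f(T)-f^\star$ the *excess cost*.

The infimum need not be attained [11]. It is attained on the closure $\mathcal T_F$ of the set of tensors of rank at most $F$. This closure is invariant under linear maps acting on a single mode, and all unfoldings of its members have rank at most $F$.

### B. Fiber Sampling

A mode-$n$ fiber $X_w\in\mathbb R^I$ has an *address* $w\in[I]^{N-1}$, which lists the other indices. We consider two access models with budget $q$.

- *Uniform sampling:* the algorithm receives $q$ independent uniform fibers of each mode, with their addresses.
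- *Arbitrary sampling:* the algorithm reads at most $q$ fibers of each mode, and each choice may depend on everything seen before.

The algorithm may be randomized, and returns a tensor $\widehat T$ of rank at most $F$. We denote by $\mathcal E_{\rm u}(q,I)$ and $\mathcal E_{\rm a}(q,I)$ the respective values of
$$\inf_{\text{algorithms}}\ \sup_{X:\ |X(i_1,\dots,i_N)|\le1}\ \mathbb E\big[f(\widehat T)-f^\star\big].$$
Throughout, $N\ge3$. The rates will be expressed through
$$V_{\rm u}=Fq+\frac{q^2}{I^{N-2}},\qquad V_{\rm a}=q^{N/(N-1)}.$$

## III. Lower Bounds

### A. Basic Idea: Breaking a Tie

We start from a tensor with many best approximations, and break the tie by a perturbation that is hard to read from fibers.

Suppose that $2F$ divides $I$. Split each of the first two index ranges into $2F$ equal intervals, and leave the other ranges whole. This partitions $[I]^N$ into $2F\times2F$ *cells*. Let $\Pi$ be the orthogonal projector that averages over each cell. We identify its range with the $2F\times2F$ matrices.

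Let $S(j,l)=\cos(2\pi jl/F)+\sin(2\pi jl/F)$ be the $F\times F$ Hartley matrix. It satisfies $SS^\top=F\,{\rm Id}$ and $|S(j,l)|\le\sqrt2$. Our random instances have
$$\Pi X=M(W)=\begin{bmatrix}S/2&W\\0&S/2\end{bmatrix}. \tag{1}$$
They are constant on every cell outside the upper-right region $\mathcal R$. The matrix $W$ collects the averages of $X$ over the $F^2$ cells of $\mathcal R$.

**Lemma 1.** *Let a random $X$ satisfy (1), and let $Z$ be a random tensor with $X-Z$ in the range of $\Pi$. Suppose that the entries of $W$ are i.i.d. and symmetric, with variance $\delta^2\le1$ and fourth moment at most $3\delta^4$. Let $\overline W$ be the conditional mean of $W$ given the observations and the random seed of an algorithm. If $\mathbb E\|\overline W\|_{\rm fro}^2\le F^2\delta^2/100$, then*
$$\mathbb E[f(\widehat T)-f^\star]\ge\frac{\delta}{20}-(2F)^N\,\mathbb E\|Z\|_\sigma^2 .$$

The proof is in Appendix A. Because of the tie, the loss is linear in the uncertainty $\delta$, while the noise $Z$ enters quadratically. We apply the lemma under the following condition.

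**Assumption 1.** The budget satisfies $q_0\le q\le c_0I^{N-1}$, for a sufficiently large $q_0$ and a sufficiently small $c_0>0$ that depend only on $N$ and $F$.

### B. Uniform Sampling Case

**Proposition 1.** *Under Assumption 1,*
$$\mathcal E_{\rm u}(q,I)\ge cF/\sqrt{V_{\rm u}} .$$
*The same bound holds whenever the sets of addresses read in the $N$ modes are independent of each other and of $X$, have size at most $q$, and contain each address with probability at most $q/I^{N-1}$.*

The proof is in Appendix B. It hides $W$ under $N$ noise tensors, the $n$th of which is constant along mode $n$ within each cell. Averaging along a fiber cannot remove the noise assigned to its own mode.

After conditioning on the sequence of modes, the second statement covers $r$ iterations of `BrasCPD` or `AdaCPD` with batch size $B$ and a data-independent initialization. Here $q=rB$. In particular, the worst-case excess cost is at least $c\sqrt{F/(rB)}$ when Assumption 1 holds and $rB\le I^{N-2}$.

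### C. Arbitrary Sampling Case

**Proposition 2.** *Under Assumption 1,*
$$\mathcal E_{\rm a}(q,I)\ge cF/\sqrt{V_{\rm a}} .$$

The proof is also in Appendix B. This bound covers every importance sampling rule computed from the fibers already read.

**Remark 1.** For $F=1$, both propositions remain true when the output and the benchmark $f^\star$ are restricted to nonnegative factors; see the end of Appendix A.

## IV. Proposed Algorithm

The procedures in this section read at most $3q$ fibers per mode. Replacing $q$ by $\lfloor q/3\rfloor$ affects only constants. Distinct samples use independent randomness.

### A. Basic Idea: Crossing Fibers

Since $f(T)=\|X\|^2-2\langle X,T\rangle+\|T\|^2$, it suffices to estimate inner products with $X$. We write $\langle X,U\rangle$ as an exactly observed term $D_0(U)$ plus at most $N-1$ *corrections* of the form
$$D(U)=\mathbb E_{w\sim\nu}\big[(\mu-\widehat\mu_w)(X_w\circledast U_w)\big]. \tag{2}$$
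Here $\nu$ is a known distribution on the addresses of one mode, and $\widehat\mu_w$ is a known random measure on $[I]$.

*Anchored design (arbitrary sampling).* Put $t=\lfloor q^{1/(N-1)}\rfloor$. For each $n<N$, draw $t$ independent uniform indices, called anchors, and let $\widehat\mu_n$ be their empirical distribution. On mode-$n$ addresses define
$$\nu_n=\widehat\mu_1\otimes\cdots\otimes\widehat\mu_{n-1}\otimes\mu^{\otimes(N-n)}.$$
In the average $\langle X,U\rangle$, replace $\mu$ by $\widehat\mu_n$ one coordinate at a time. The $n$th difference is (2) in mode $n$, with $\nu=\nu_n$ and $\widehat\mu_w=\widehat\mu_n$. What remains is
$$D_0(U)=\mathbb E_{w\sim\nu_N}\langle X_w,U_w\rangle ,$$
which is computed exactly from at most $t^{N-1}\le q$ mode-$N$ fibers.

*Uniform design.* Put $t=q/I^{N-2}$. Read $q$ uniform mode-2 fibers with addresses $(x_j,z_j)\in[I]\times[I]^{N-2}$, and let $D_0(U)$ be the average of $\langle X_w,U_w\rangle$ over them. For a mode-1 address $w=(y,z)$, set
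$$\widehat\mu_w=\frac1t\sum_{j:\,z_j=z}\delta_{x_j},$$
where $\delta_x$ is the point mass at $x$. Averaging $\widehat\mu_w(X_w\circledast U_w)$ over uniform $w$ gives $D_0(U)$. Hence there is one correction, in mode 1, with $\nu$ uniform.

**Fact 1.** *In both designs, $\mathbb E\nu$ is uniform. Given $\nu$, for each fixed $w$ we have $\widehat\mu_w=t^{-1}\sum_{j=1}^J\beta_j\delta_{x_j}$, where $J\le q$, the $x_j$ are uniform, the $\beta_j$ are Bernoulli with mean $t/J$, and all are independent.*

For one fixed $U$, the integrand of (2) therefore has mean square at most $\|U\|^2/t$. Averaging it over $q$ fibers gives an error of order $(tq)^{-1/2}$. The rest of the construction preserves this rate when $U$ is selected from the data.

### B. Multiscale Candidates

For each mode $n$, read $q$ uniform fibers and form the operator
$$b\mapsto\frac1q\sum_{j=1}^q\langle X_{w_j},b\rangle X_{w_j}.$$
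Its orthonormal eigenvectors $u_l$ and eigenvalues $\lambda_l$ satisfy $\sum_l\lambda_lu_l(i)^2\le1$ for every $i$. For $0\le k\le K=\lceil\log_2q\rceil$, let $P_{n,k}$ project onto the eigenvectors with $\lambda_l>2^{-k}$. Then
$$P_{n,0}=0,\qquad{\rm rank}(P_{n,k})\le2^k,\qquad\sum_{l:\,\lambda_l>2^{-k}}u_l(i)^2\le2^k. \tag{3}$$
We also let $P_{n,k}$ act on mode $n$ of a tensor, and put $P^{(k)}=\prod_nP_{n,k}$. The candidate set is
$$\mathcal C=\{T\in\mathcal T_F:\ P^{(K)}T=T,\ \|T\|\le1\}.$$
Each candidate is the sum of the pieces $T_k=(P^{(k)}-P^{(k-1)})T$ for $1\le k\le K$. The piece $T_k$ belongs to
$$\mathcal B_k=\{U\in\mathcal T_{2F}:\ P^{(k)}U=U,\ \|U\|\le1\}.$$

We use the covering bound of Zhang and Kileel [13, Theorem 2.6 and Lemma 2.15]. It states that the image of a degree-$d$ polynomial map $\mathbb R^p\to\mathbb R^m$, intersected with the unit ball, has an $\epsilon$-net of log-cardinality $\mathcal O(p\log(2dm/\epsilon))$ for $\epsilon\le1$. Here $p\le2NF2^k$, $m\le(2q)^N$ and $d=N$. Thus $\mathcal B_k$ contains a $1/q$-net $\mathcal N_k$ with
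$$\Lambda_k:=\log|\mathcal N_k|+2L\le CF2^kL. \tag{4}$$
Let $[T]_k$ be a nearest point of $\mathcal N_k$ to $T_k$, chosen by a fixed rule.

### C. Certified Estimates

We need the median-of-means estimator [14]. Given $q$ i.i.d. copies of $y$ with $\mathbb Ey^2\le v$, and given $\Lambda\ge1$, it estimates $\mathbb Ey$ within $C\sqrt{v\Lambda/q}$ with probability at least $1-e^{-\Lambda}$. When $q<16\Lambda$, the estimate zero already has this property.

For each correction (2), read $q$ *check* fibers and $q$ *estimation* fibers, with addresses drawn independently from $\nu$. For $a\in\mathbb R^I$, define
$$r_a(w)=(\mu-\widehat\mu_w)(X_w\circledast a),\qquad
\tau_a(w)=25\sqrt{\frac Lt\Big(\|a\|^2+\widehat\mu_w(a\circledast a)\Big)}.$$
We say that $a$ *passes* if $|r_a(w)|\le\tau_a(w)$ at all check addresses.

For $U\in\mathcal N_k$, write $U_w=\sum_\ell h_\ell(w)a_\ell$. The at most $2F$ vectors $a_\ell$ form an orthonormal basis of the span of the fibers of $U$, chosen by a fixed rule. Then $D(U)=\mathbb E_\nu\sum_\ell h_\ell r_{a_\ell}$.

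Let $\widetilde r_a(w)$ be $r_a(w)$ clipped to $[-\tau_a(w),\tau_a(w)]$. We estimate $D(U)$ by applying median-of-means, with $\Lambda=\Lambda_k$, to
$$y_U(w)=\sum_\ell h_\ell(w)\,\widetilde r_{a_\ell}(w)$$
at the estimation addresses. If all $a_\ell$ pass, the estimate receives the radius
$$C\sqrt{\frac{\Lambda_kv(U)}q}+C\|U\|_\nu\sqrt{\frac{F2^kL^3}{tq}}, \tag{5}$$
where $C$ is sufficiently large and
$$v(U)=\mathbb E_\nu\Big(\sum_\ell|h_\ell|\tau_{a_\ell}\Big)^2,\qquad\|U\|_\nu^2=\mathbb E_\nu\|U_w\|^2 .$$
Otherwise its radius is infinite. Evaluating (5) requires no further data.

Let $m_k(U)$ be $D_0(U)$ plus the estimated corrections, and let $e_k(U)$ be the sum of their radii.

There is one exception. In the uniform design with $t<FL$, we ignore crossings. We take $m_k(U)$ to be the median-of-means of $\langle X_w,U_w\rangle$ over $q$ uniform fibers, and $e_k(U)=C\|U\|\sqrt{\Lambda_k/q}$.

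**Algorithm 1 (`CrossCPD`).**

1. Build $\mathcal C$ and the nets $\mathcal N_k$.
2. Read the fibers of the chosen design and compute all $m_k$ and $e_k$.
3. Find $T\in\mathcal C$ that minimizes, within $1/q$, the score
$$\Phi(T)=\|T\|^2-2\sum_{k=1}^K\big(m_k([T]_k)-e_k([T]_k)\big).$$
If all scores are infinite, take $T=0$.
4. Return a tensor $\widehat T$ of rank at most $F$ with $\|\widehat T\|\le1$ and $\|\widehat T-T\|\le1/q$.

## V. Accuracy Properties

**Proposition 3.** *Let $q\ge q_0(N,F)$, let $I$ be arbitrary, and let $X$ have entries in $[-1,1]$. Then `CrossCPD` satisfies*
$$\mathbb E[f(\widehat T)-f^\star]\le\frac{CF^{3/2}\log^3q}{\sqrt V},$$
*where $V=V_{\rm u}$ for the uniform design and $V=V_{\rm a}$ for the anchored design.*

The proof is in Appendices C and D. Its main point is that the radii must be valid for all candidates, but need to be small for only one good candidate. A candidate that overfits the crossings may be rejected.

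Together, Propositions 1–3 show that for fixed $N,F$ and under Assumption 1,
$$\mathcal E_{\rm u}(q,I)=\widetilde\Theta\Big(\min\Big\{\frac1{\sqrt q},\ \frac{I^{(N-2)/2}}q\Big\}\Big),\qquad
\mathcal E_{\rm a}(q,I)=\widetilde\Theta\big(q^{-N/(2N-2)}\big).$$
The tilde hides logarithmic factors. Taking the worst size $I$ gives the number of fibers needed to guarantee expected excess cost $\varepsilon$:

| Access model | Order $N\ge3$ | Order 3 |
|---|---|---|
| Uniform fibers, as in [1] | $\widetilde\Theta(\varepsilon^{-2})$ | $\widetilde\Theta(\varepsilon^{-2})$ |
| Arbitrary fibers | $\widetilde\Theta(\varepsilon^{-(2-2/N)})$ | $\widetilde\Theta(\varepsilon^{-4/3})$ |

**Remark 2.** The anchored design fixes all its addresses before seeing any data. At fixed rank, adaptive selection therefore improves the worst case by at most logarithmic factors. The polynomial gain over uniform sampling comes from making fibers cross.

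## VI. Conclusion

We determined, up to logarithms and at fixed order and rank, the best worst-case fit obtainable from a small fraction of the fibers of a bounded cubical tensor. The sampler of `BrasCPD` is polynomially suboptimal for large tensors, and no fiber sampler attains the matrix rate.

The lower bounds concern arbitrary bounded data and less than one pass. They do not preclude faster convergence on exactly low-rank tensors or over many passes, as observed in [1]. Two questions remain open: removing the factor $\sqrt F$ between the bounds, and finding efficient estimators for the anchored design on tractable classes of tensors.

## Appendix A: Proof of Lemma 1

Call $\|X\|^2-f(T)=2\langle X,T\rangle-\|T\|^2$ the *gain* of $T$. The projector $\Pi$ is a product of single-mode maps, so it does not increase rank. By the Eckart–Young theorem, the best rank-$F$ gain within its range is
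$$\Gamma(W)=\frac1{4F^2}\sum_{j=1}^F\lambda_j\big(M(W)M(W)^\top\big),$$
with eigenvalues in decreasing order. We have
$$MM^\top=\frac F4{\rm Id}+\frac12\begin{bmatrix}0&WS^\top\\SW^\top&0\end{bmatrix}+\begin{bmatrix}WW^\top&0\\0&0\end{bmatrix}.$$
The eigenvalues of the middle term are $\pm\sqrt F/2$ times the singular values of $W$. The last term is positive semidefinite with trace $\|W\|_{\rm fro}^2$. Hence
$$0\le\Gamma(W)-\frac1{16}-\frac{\|W\|_*}{8F^{3/2}}\le\frac{\|W\|_{\rm fro}^2}{4F^2}. \tag{6}$$

Put $\Delta=\widehat T-\Pi\widehat T$. The gain of $\widehat T$ equals
$$\big(2\langle\Pi X,\Pi\widehat T\rangle-\|\Pi\widehat T\|^2\big)+\big(2\langle Z,\Delta\rangle-\|\Delta\|^2\big).$$
Given the observations and the seed, the first bracket has mean at most $\Gamma(\overline W)$, since it is affine in $W$.

All unfoldings of $\Delta$ have rank at most $2F$. Expanding $\Delta$ in orthonormal bases of its fiber spans gives
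$$|\langle Z,\Delta\rangle|\le(2F)^{N/2}\|Z\|_\sigma\|\Delta\|.$$
The second bracket is therefore at most $(2F)^N\|Z\|_\sigma^2$. The optimal gain is at least $\Gamma(W)$, so
$$\mathbb E[f(\widehat T)-f^\star]\ge\mathbb E\Gamma(W)-\mathbb E\Gamma(\overline W)-(2F)^N\mathbb E\|Z\|_\sigma^2. \tag{7}$$

The moment assumptions give $\mathbb E\,{\rm tr}[(WW^\top)^2]\le F^2(2F+1)\delta^4\le3F^3\delta^4$. By Hölder's inequality,
$$F^2\delta^2=\mathbb E\|W\|_{\rm fro}^2\le(\mathbb E\|W\|_*)^{2/3}(3F^3\delta^4)^{1/3}.$$
Thus $\mathbb E\|W\|_*\ge F^{3/2}\delta/\sqrt3$. On the other hand, $\mathbb E\|\overline W\|_*\le\sqrt F\,\mathbb E\|\overline W\|_{\rm fro}\le F^{3/2}\delta/10$. By (6),
$$\mathbb E\Gamma(W)-\mathbb E\Gamma(\overline W)\ge\frac\delta{8\sqrt3}-\frac\delta{80}-\frac{\delta^2}{400}\ge\frac\delta{20}.$$
Together with (7), this proves the lemma. ∎

For Remark 1, let $F=1$ and note that $\Pi$ preserves nonnegativity of the factors. The best nonnegative gain in its range is $\Gamma(W_+)$. For $W\ge0$ this follows from Perron–Frobenius. For $W<0$ it follows from $u^\top M(W)v\le1/2$ for nonnegative Euclidean unit vectors, with equality at $u=v=(1,0)^\top$. Since $\mathbb EW_+=\mathbb E|W|/2$, the lemma holds with $\delta/50$ in place of $\delta/20$. Appendix B then applies unchanged.

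## Appendix B: Proofs of Propositions 1 and 2

### A. Preliminaries

We may assume that $I$ is divisible by any prescribed integer $m\le I$. Otherwise, build the instance on $[I']^N$, where $I'\ge I/2$ is the largest multiple of $m$ not exceeding $I$, and pad it with zeros. The excess cost of any output is at least $2^{-N}$ times that of its restriction. The sampling hypotheses are preserved, and $V_{\rm u}$ and $q/I^{N-1}$ change by constant factors.

We also use a standard bound; cf. [17]. If an $m_1\times\cdots\times m_N$ tensor has independent centered entries in $[-1,1]$, then
$$\mathbb E\|Z\|_\sigma^2\le C\,\frac{\sum_nm_n}{\prod_nm_n}. \tag{8}$$
Indeed, for fixed unit vectors, $\langle Z,a_1\circ\cdots\circ a_N\rangle$ is sub-Gaussian with variance proxy $1/\prod_nm_n$. A union bound over $1/(2N)$-nets of the spheres gives (8). Replicating every index of a mode equally often does not change $\|Z\|_\sigma$.

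### B. Proof of Proposition 1

Write $V=V_{\rm u}$, assume that $2F$ divides $I$, and set
$$\eta=\frac F{100N\sqrt V}\le1,\qquad\gamma^2=\min\Big\{1,\frac{FI^{N-2}}q\Big\}.$$
Then $Fq\le\gamma^2V\le2Fq$. A *mode-$n$ segment* is a nonempty intersection of a mode-$n$ fiber with a cell. On $\mathcal R$, let
$$X=\frac{\Theta}{N+2}+Z,\qquad Z=\frac{Z_0+\gamma\sum_{n=1}^NZ_n}{N+2},$$
and put $Z=0$ elsewhere. The ingredients are as follows.

- $\Theta$ takes one uniform value from $\{\pm\eta\}$ on each cell.
- $Z_0$ has one noise variable per entry.
- $Z_n$ has one noise variable per mode-$n$ segment.

All these variables are independent. The noise variables have density $p(z)=\cos^2(\pi z/2)$ on $[-1,1]$.

The entries of $X$ lie in $[-1,1]$. Both random signs and the density $p$ have kurtosis at most 3, and this property passes to sums of independent symmetric variables. Hence $W$ meets the moment assumptions of Lemma 1, with $\delta\ge\eta/(N+2)$.

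*The signs remain hidden.* Condition on the addresses and fix a cell. Let $\chi(\mathbf i)$ be the number of modes whose fiber through the entry $\mathbf i$ is read. Change $\Theta$ from $+\eta$ to $-\eta$ on this cell, and make two shifts:

1. Add $2\eta/\gamma$ to $Z_n$ on each mode-$n$ segment of the cell whose fiber is read.
2. Add $2\eta(1-\chi(\mathbf i))$ to $Z_0(\mathbf i)$ at each observed entry of the cell.

No observed entry changes, because $-2\eta+2\eta\chi+2\eta(1-\chi)=0$.

Let $\mathrm H^2(p_1,p_2)=\int(\sqrt{p_1}-\sqrt{p_2})^2$. Shifting $p$ by $s$ gives
$$\mathrm H^2\le s^2\int\big((\sqrt p)'\big)^2=\frac{\pi^2s^2}4 .$$
Moreover, $\mathrm H^2$ is subadditive over products and cannot increase under a map. The laws $p_\pm$ of the observations in the cell therefore satisfy
$$\mathrm H^2(p_+,p_-)\le\pi^2\eta^2\Big(\frac{\#\{\text{segments read}\}}{\gamma^2}+\sum_{\mathbf i}\chi(\mathbf i)(\chi(\mathbf i)-1)\Big),$$
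where the count and the sum are over the cell.

Each fiber meets at most $F$ cells of $\mathcal R$. Independence between modes gives $\mathbb E[\chi(\chi-1)]\le N^2(q/I^{N-1})^2$. Summing over cells, we obtain
$$\sum_{\rm cells}\mathbb E\,\mathrm H^2(p_+,p_-)\le\pi^2\eta^2\Big(\frac{NFq}{\gamma^2}+\frac{N^2q^2}{I^{N-2}}\Big)\le2\pi^2N^2\eta^2V\le\frac{F^2}{500}.$$

Different cells are independent given the addresses. The posterior mean of $\Theta$ on a cell is thus $\overline\Theta=\eta(p_+-p_-)/(p_++p_-)$. Its conditional second moment is
$$\eta^2\int\frac{(p_+-p_-)^2}{2(p_++p_-)}\le\eta^2\,\mathrm H^2(p_+,p_-).$$
Consequently, $\sum_{\rm cells}\mathbb E\overline\Theta^2\le F^2\eta^2/500$.

*The noise averages are small.* A cell contains $I^N/(4F^2)$ entries and at least $I^{N-1}/(4F^2)$ segments of each mode. Put $\kappa=q/I^{N-1}\le1$. The cell average of $(N+2)Z$ has variance at most
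$$4F^2\Big(\frac1{I^N}+\frac{N\gamma^2}{I^{N-1}}\Big)\le\frac{4F^2}V(2\kappa+2NF\kappa).$$
This is at most $\eta^2/500$ when $c_0$ is small. By Jensen's inequality,
$$\mathbb E\|\overline W\|_{\rm fro}^2\le\frac{4F^2\eta^2}{500(N+2)^2}\le\frac{F^2\delta^2}{100}.$$

*Conclusion.* Applying (8) to each noise tensor gives
$$\mathbb E\|Z\|_\sigma^2\le C\big(I^{1-N}+\gamma^2I^{2-N}\big)\le CF/q .$$
Lemma 1 now bounds the expected excess cost below by
$$\frac{cF}{\sqrt V}-\frac{C(2F)^NF}q .$$
We have $V/q^2=F/q+I^{2-N}$. Since $N\ge3$ and $I^{N-1}\ge q$, this tends to zero as $q\to\infty$. For large $q_0$, the second term is at most half the first. Some realization of $X$ attains at least the average, which proves the proposition. ∎

### C. Proof of Proposition 2

Let $m$ be the least multiple of $2F$ with $m^{N-1}\ge400Nq$. Under Assumption 1, $m\le I$ and $m\le Cq^{1/(N-1)}$. Assume that $m$ divides $I$, and partition $[I]^N$ into $m^N$ equal boxes. On each box in $\mathcal R$, let $X$ equal an independent random sign. Let $Z=X$ on $\mathcal R$ and $Z=0$ elsewhere.

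Each entry of $W$ averages $b=m^N/(4F^2)$ signs. The moment assumptions therefore hold with $\delta^2=1/b$.

A fiber reveals at most $m$ signs. Whatever the adaptive rule, the unrevealed signs remain independent and uniform given the observations. By the law of total variance,
$$\mathbb E\|\overline W\|_{\rm fro}^2=\frac{\mathbb E\,\#\{\text{revealed signs}\}}{b^2}\le\frac{Nqm}{b^2}\le\frac{F^2\delta^2}{100}.$$
Lemma 1 and (8) give an expected excess cost of at least
$$\frac F{10}\,m^{-N/2}-C(2F)^Nm^{1-N}.$$
Since $N-1>N/2$, this is at least $cFq^{-N/(2N-2)}$ for large $q_0$. ∎

## Appendix C: Lemmas for Proposition 3

### A. A Good Candidate

Fix a minimizer $T^\star$ of $f$ on $\mathcal T_F$, and put $T^\circ=P^{(K)}T^\star$. The next lemma builds on the sampling argument of [4].

**Lemma 2.** *We have $T^\circ\in\mathcal C$, and*
$$\mathbb E\|T^\circ_k\|^2\le CF2^{-k},\qquad\mathbb Ef(T^\circ)\le f^\star+CF/q .$$

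*Proof.* Fix a mode $n$ and a function $h$ of its address with $\mathbb E_wh^2=1$, where $w$ is uniform. With the addresses $w_j$ that define $P_{n,k}$, put
$$a=\mathbb E_w[h(w)X_w],\qquad\widehat a=\frac1q\sum_jh(w_j)X_{w_j}.$$
Then $\mathbb E\|a-\widehat a\|^2\le1/q$. For a unit vector $b$ in the kernel of $P_{n,k}$, Cauchy–Schwarz gives
$$\langle b,\widehat a\rangle^2\le2^{-k}\cdot\frac1q\sum_jh(w_j)^2 .$$
Hence $\mathbb E\|({\rm Id}-P_{n,k})a\|^2\le2\cdot2^{-k}+2/q\le6\cdot2^{-k}$.

Let $\mathcal H$ be a space of functions of the address, of dimension at most $F$ and independent of the $w_j$. Let $X^{\mathcal H}$ be the orthogonal projection of $X$ onto $\mathbb R^I\otimes\mathcal H$. Summing over an orthonormal basis of $\mathcal H$ gives
$$\mathbb E\|({\rm Id}-P_{n,k})X^{\mathcal H}\|^2\le6F2^{-k}. \tag{9}$$

For a tensor $U$, let $\mathcal H(U)=\{w\mapsto\langle b,U_w\rangle:b\in\mathbb R^I\}$. Every member of $\mathbb R^I\otimes\mathcal H(T^\star)$ is the image of $T^\star$ under a mode-$n$ linear map, and so lies in $\mathcal T_F$. Optimality forces $T^\star=X^{\mathcal H(T^\star)}$. In particular, $\|T^\star\|\le1$ and $T^\circ\in\mathcal C$.

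The projectors of different modes commute. By (9),
$$\mathbb E\|T^\circ_k\|^2\le\sum_n\mathbb E\|({\rm Id}-P_{n,k-1})T^\star\|^2\le CF2^{-k}.$$
Likewise, $\mathbb E\|T^\star-T^\circ\|^2\le CF/q$.

It remains to bound the cross term in
$$f(T^\circ)-f^\star=2\langle X-T^\star,T^\star-T^\circ\rangle+\|T^\star-T^\circ\|^2 .$$
Put $Q_n={\rm Id}-P_{n,K}$ and $\Delta_n=P_{n+1,K}\cdots P_{N,K}T^\star-T^\star$. Then
$$T^\star-T^\circ=\sum_nQ_n(T^\star+\Delta_n),\qquad\mathbb E\|\Delta_n\|^2\le CF/q .$$
Since $T^\star=X^{\mathcal H(T^\star)}$ in mode $n$, we have $\langle X-T^\star,Q_nT^\star\rangle=0$. Furthermore,
$$|\langle X-T^\star,Q_n\Delta_n\rangle|\le\big(\|Q_nX^{\mathcal H(\Delta_n)}\|+\|Q_nT^\star\|\big)\|\Delta_n\| .$$
The mode-$n$ fibers of $\Delta_n$ lie in the fiber span of $T^\star$, so $\dim\mathcal H(\Delta_n)\le F$. This space depends only on the samples of later modes. By (9) and Cauchy–Schwarz, the last display has expectation at most $CF/q$. ∎

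### B. Passing the Check Controls the Tails

The next lemma uses the Gaussian perturbation argument behind PAC-Bayesian margin bounds [15].

**Lemma 3.** *Let $G_w,H_w$ be linear maps on a Euclidean space with $\|G_w\|_{\rm fro}+\|H_w\|_{\rm fro}\le\rho$ for all $w$. Put $\varphi(a,w)=\|G_wa\|-\|H_wa\|$, and draw $w_1,\dots,w_q$ independently from $\nu$. With probability at least $1-q^{-2}$, every $a$ with $\|a\|\le1$ and $\max_j\varphi(a,w_j)\le0$ satisfies*
$$\mathbb E_{w\sim\nu}\,\varphi(a,w)_+^2\le C\rho^2L^2/q .$$

*Proof.* Fix $0<u\le\rho$, and let $\xi\sim N(0,s^2{\rm Id})$ with $s=u/(C\rho\sqrt L)$. For every nonzero linear map $G$, Jensen's inequality gives
$$\mathbb E\exp\Big(\frac{\|G\xi\|^2}{4s^2\|G\|_{\rm fro}^2}\Big)\le\sqrt2 .$$
For $C$ large, it follows that for all $a,w$,
$$\Pr_\xi\big(|\varphi(a+\xi,w)-\varphi(a,w)|>u/2\big)\le1/q. \tag{10}$$

Let $p(b)=\nu\{w:\varphi(b,w)>u/2\}$, and let $\widehat p(b)$ be its empirical counterpart. For fixed $b$, the binomial moment generating function gives $\mathbb E\,e^{q(p(b)/2-\widehat p(b))}\le1$. By Markov's inequality, with probability at least $1-q^{-3}$,
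$$\mathbb E_\xi\,e^{q(p(\xi)/2-\widehat p(\xi))}\le q^3 .$$
The relative entropy of $a+\xi$ with respect to $\xi$ is $\|a\|^2/(2s^2)$. The entropy variational inequality then yields, simultaneously for all $\|a\|\le1$,
$$\mathbb E_\xi\big[p(a+\xi)/2-\widehat p(a+\xi)\big]\le\frac{1/(2s^2)+3L}q .$$

Suppose that $\max_j\varphi(a,w_j)\le0$. By (10),
$$\mathbb E_\xi\widehat p(a+\xi)\le\frac1q,\qquad\mathbb E_\xi p(a+\xi)\ge\frac12\,\nu\{\varphi(a,\cdot)>u\}.$$
Therefore $\nu\{\varphi(a,\cdot)>u\}\le C\rho^2L/(u^2q)$.

Take a union bound over $u=\rho2^{-j}$ for $1\le j\le K$, and note that $\varphi\le\rho$. Each range $u<\varphi\le2u$ contributes at most $C\rho^2L/q$ to the second moment. The remaining range contributes at most $\rho^2/q^2$. ∎

### C. Validity and Size of the Radii

**Lemma 4.** *Condition on the sample of Section IV-B. Suppose that $t\ge L$ and that the radii (5) are used.*

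*(a) With probability at least $1-C/q$, we have $|\langle X,U\rangle-m_k(U)|\le e_k(U)$ for all $k$ and all $U\in\mathcal N_k$.*

*(b) For each fixed $U\in\mathcal N_k$, we have $\Pr(e_k(U)=\infty)\le q^{-2}$ and*
$$\mathbb E\big[e_k(U)\mathbf 1_{\{e_k(U)<\infty\}}\big]\le CF\|U\|\sqrt{\frac{2^kL^3}{tq}} .$$

*Proof.* Consider one correction, in mode $n$, and condition on $\nu$. We first show that for fixed $a$ and $w$,
$$\Pr\big(|r_a(w)|>\tau_a(w)\big)\le q^{-20}. \tag{11}$$
In the notation of Fact 1, put $Y_j=\beta_ja(x_j)X_w(x_j)/t$. Then $r_a(w)=-\sum_j(Y_j-\mathbb EY_j)$. With $v=\sum_j\mathbb EY_j^2$, we have
$$A^2:=v+\sum_jY_j^2\le\frac{\|a\|^2+\widehat\mu_w(a\circledast a)}t .$$

Let $(Y_j')$ be an independent copy. With probability at least $1/2$, it satisfies both $|\sum_j(Y_j'-\mathbb EY_j)|\le2\sqrt v$ and $\sum_j(Y_j')^2\le4v$. If in addition $|r_a(w)|>xA$ with $x>2$, then
$$\Big|\sum_j(Y_j-Y_j')\Big|>(x-2)A,\qquad\sum_j(Y_j-Y_j')^2\le8A^2 .$$
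The differences are independent and symmetric. Hoeffding's inequality, conditional on their magnitudes, gives $\Pr(|r_a(w)|>xA)\le4e^{-(x-2)^2/16}$. Taking $x=25\sqrt L$ proves (11).

*Part (a).* Fix $k$. On the range of $P_{n,k}$, write $r_a(w)=G_wa$ and $\tau_a(w)=\|H_wa\|$ for linear maps $G_w,H_w$. Call $w$ *regular* if $\widehat\mu_w$ has mass at most 30 and $|r_{u_l}(w)|\le\tau_{u_l}(w)$ for every eigenvector in (3). For regular $w$, (3) gives
$$\|G_w\|_{\rm fro}^2\le\|H_w\|_{\rm fro}^2=\sum_l\tau_{u_l}(w)^2\le C2^kL/t .$$

By the Chernoff bound, the mass exceeds 30 with probability at most $2^{-30t}\le q^{-20}$. Together with (11), this shows that each $w$ is irregular with probability at most $3q^{-19}$. By Markov's inequality, the irregular addresses have $\nu$-measure at most $q^{-16}$, except with probability $3q^{-3}$.

For any unit $a$ in the range of $P_{n,k}$, (3) gives $r_a(w)^2\le2q(1+q)^2\le8q^3$. The irregular addresses thus contribute at most $8q^{-13}$ to $\mathbb E_\nu r_a^2$.

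Now condition on all the measures $\widehat\mu_w$. Apply Lemma 3 to the check sample, replacing $G_w,H_w$ by zero at irregular addresses. Outside events of total probability $Cq^{-2}$, every passing unit vector $a$ in the range of $P_{n,k}$ satisfies
$$\mathbb E_\nu(r_a-\widetilde r_a)^2=\mathbb E_\nu(|r_a|-\tau_a)_+^2\le\frac{C2^kL^3}{tq}.$$
Moreover, $\sum_\ell(\mathbb E_\nu h_\ell^2)^{1/2}\le\sqrt{2F}\,\|U\|_\nu$. By Cauchy–Schwarz, the second term of (5) bounds $|D(U)-\mathbb E_\nu y_U|$ whenever all $a_\ell$ pass.

We also have $\mathbb E_\nu y_U^2\le v(U)$. By (4) and a union bound, the first term of (5) bounds the median-of-means error for all $U\in\mathcal N_k$, except with probability $q^{-2}$. A union bound over levels and corrections proves (a).

*Part (b).* Given $\nu$, the check addresses are independent of the measures $\widehat\mu_w$. By (11), some basis vector of $U$ fails in some correction with probability at most $2NFq^{-19}\le q^{-2}$.

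Fact 1 gives $\mathbb E[\tau_a(w)^2\mid\nu]\le CL/t$ for unit $a$, and $\mathbb E\|U\|_\nu^2=\|U\|^2$. Hence
$$\mathbb Ev(U)\le2F\sum_\ell\mathbb E\big[\mathbb E_\nu h_\ell^2\tau_{a_\ell}^2\big]\le\frac{CFL\|U\|^2}t .$$
Substituting this and (4) into (5), and applying Jensen's inequality, proves (b). ∎

## Appendix D: Proof of Proposition 3

First suppose that the radii (5) are used. Then $L\le t\le q$ for large $q_0$. Let $\mathcal G$ be the event that the conclusion of Lemma 4(a) holds and that all $e_k([T^\circ]_k)$ are finite. The tensors $[T^\circ]_k$ depend only on $X$ and the sample of Section IV-B. Lemma 4 therefore gives $\Pr(\mathcal G)\ge1-C/q$.

On $\mathcal G$, every $T\in\mathcal C$ satisfies
$$f(T)-\frac{2K}q\le\|X\|^2+\Phi(T)\le f(T)+4\sum_ke_k([T]_k)+\frac{2K}q .$$
Comparing the selected candidate with $T^\circ$, and accounting for Step 4, we obtain
$$f(\widehat T)\le f(T^\circ)+4\sum_ke_k([T^\circ]_k)+\frac{CL}q .$$
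Off $\mathcal G$, we use $f(\widehat T)\le4$.

Lemma 2 gives $\mathbb E\|[T^\circ]_k\|\le C\sqrt{F2^{-k}}$. This decay cancels the growth in Lemma 4(b), so each level contributes at most $CF^{3/2}L^{3/2}/\sqrt{tq}$. Hence
$$\mathbb E[f(\widehat T)-f^\star]\le\frac{C(F+L)}q+\frac{CF^{3/2}L^{5/2}}{\sqrt{tq}}\le\frac{CF^{3/2}L^3}{\sqrt{tq}} .$$
For the anchored design, $tq\ge V_{\rm a}/2$. For the uniform design with $t\ge FL$, we have $tq\ge V_{\rm u}/2$. This proves the claim in both cases.

Finally, consider the uniform design with $t<FL$. Since $\mathbb E_w\langle X_w,U_w\rangle^2\le\|U\|^2$, the radii $C\|U\|\sqrt{\Lambda_k/q}$ are simultaneously valid with probability at least $1-C/q$. The same comparison gives an expected excess cost of at most $CFL^{3/2}/\sqrt q$. Here $V_{\rm u}=q(F+t)\le2qFL$, so this is at most $CF^{3/2}L^3/\sqrt{V_{\rm u}}$. ∎

The coordinatewise telescoping in Section IV-A is in the spirit of Hoeffding's decomposition [16], and the summation over levels above is a form of classical chaining.
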